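# Exact Stability Conditions for Mixtures of Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A MixAR$(m;d)$ process chooses at each step one of $m$ Gaussian autoregressions of order $d$, with multinomial logit probabilities that depend on the lag vector. Zeevi, Meir and Adler gave a sufficient condition for its geometric ergodicity. We give conditions that are both necessary and sufficient for almost all parameters. For every order, one growth rate $\rho$ decides whether there is a stationary version with all moments finite. When the components do not expand areas, it also separates geometric ergodicity from transience. Without that restriction $\rho$ is not the threshold. For order two and three or more components we find the threshold: the process is geometrically ergodic if and only if its noise-free skeleton, started in a random direction, decays exponentially in $L^s$ for some $s>0$. The same quantity gives the critical order of the stationary moments, which can be finite although the noise is Gaussian.

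KEY WORDS: Mixtures of autoregressions, geometric ergodicity, transience, joint spectral radius, Lyapunov exponents, heavy tails.

## 1 Introduction

A linear autoregression is stable exactly when its characteristic roots lie inside the unit disk. Few such exact statements are available for non-linear models of order two or more, although their large sample theory starts from stability.

This paper concerns the MixAR models of Zeevi, Meir and Adler (2000), henceforth ZMA. Here $X_{t+1}$ is generated by one of $m$ AR$(d)$ equations, drawn with probabilities that depend on the last $d$ observations. Let $\theta_j(k)$ be the lag $k$ coefficient of the $j$-th equation. Theorem 5.2 of ZMA gives geometric ergodicity when
$$z^d-\sum_{k=1}^d\max_j|\theta_j(k)|\,z^{d-k}\quad\text{has all its zeros in } |z|<1. \tag{1}$$
ZMA point out that (1) is restrictive for $d>1$, and leave its improvement open. Neither (1) nor the later joint spectral radius condition uses the weights, so neither can see which sequences of components the process is likely to follow.

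We prove three results.

1. For all $m$ and $d$, a growth rate $\rho$ that takes the weights into account is the exact threshold for stationarity with all moments finite; see Theorem 4.1.
2. If the components do not expand areas, then for almost all parameters the process is geometrically ergodic when $\rho<1$ and transient otherwise; see Theorem 4.2.
3. For $d=2$, $m\ge3$ and almost all parameters, we give a necessary and sufficient condition for geometric ergodicity, and the critical moment order; see Theorem 4.3. It shows that there is an open set of models with $\rho>1$, almost all of which are geometrically ergodic.

Section 2 defines the model and its skeleton, and Section 3 reviews related work. The theorems are stated in Section 4 and illustrated in Section 5. Section 6 lists what remains open. Appendix A contains the proofs.

## 2 Model Formulation

Let $m\ge2$ and $Y_t=(X_t,\dots,X_{t-d+1})^T$. Let $A_j$ be the companion matrix with first row $\theta_j=(\theta_j(1),\dots,\theta_j(d))$. We write $|\cdot|$ for the Euclidean norm, $S$ for the unit sphere and $e_1$ for the first coordinate vector.

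**Definition 2.1** *The process is MixAR$(m;d)$ if*
$$Y_{t+1}=A_{I_t}Y_t+\eta_te_1,\qquad \eta_t=\theta_{I_t,0}+\sigma_{I_t}\xi_t .$$
*Here $\sigma_j>0$ and, given the past, $\xi_t$ and $I_t$ are independent, $\xi_t$ is standard Gaussian, and $I_t=j$ with probability*
$$g_j(Y_t)=\frac{\exp(a_j^TY_t+b_j)}{\sum_i\exp(a_i^TY_t+b_i)} .$$

Let $P$ be the transition kernel of $(Y_t)$. Since $P^d$ has a positive continuous density, the chain is Lebesgue irreducible and aperiodic, compact sets are small, and there is at most one stationary law $\pi$. The process is *geometrically ergodic* if $\pi$ exists and, for some $r<1$, $\|P^n(y,\cdot)-\pi\|_{TV}=O(r^n)$ for every $y$.

Far from the origin, component $j$ has appreciable weight only near the closed cone
$$C_j=\{x: a_j^Tx\ge a_i^Tx\text{ for all }i\}.$$

**Definition 2.2** *An orbit with itinerary $w=j_0\dots j_{n-1}$ is a sequence $x_0,\dots,x_n$ with $x_k\in C_{j_k}$ and $x_{k+1}=A_{j_k}x_k$. The skeleton is the map $F(x)=A_jx$, where $j$ is the least index with $x\in C_j$.*

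Put $A_w=A_{j_{n-1}}\cdots A_{j_0}$, and let $G_n$ be the maximum of $|x_n|$ over orbits with $|x_0|=1$. Our conditions involve
$$\rho=\lim_n G_n^{1/n},\qquad \tau=\lim_n\max_{|w|=n}\|\wedge^2A_w\|^{1/n},\qquad \Lambda(s)=\limsup_n\frac1n\log\int_S|F^n(u)|^s\,du .$$
Here $du$ is the uniform distribution, and $\|\wedge^2A\|$ is the product of the two largest singular values of $A$. Thus $\tau$ is the largest rate at which areas can grow. Both limits exist by submultiplicativity, and $\rho=\inf_nG_n^{1/n}$.

All three quantities depend only on $\theta=(\theta_1,\dots,\theta_m)$ and $a=(a_1,\dots,a_m)$. "Almost all" refers to Lebesgue measure on these parameters. The values of $\theta_{j,0}$, $b_j$ and $\sigma_j$ are always arbitrary.

## 3 Relation to Other Work

Carvalho and Skoulakis (2005) gave sufficient conditions for ergodicity and moments of local mixtures with general innovations. The standard general condition for regime switching models is that the joint spectral radius $\hat\rho=\lim_n\max_{|w|=n}\|A_w\|^{1/n}$ be less than one; see Liebscher (2005), Saikkonen (2008), and Kheifets and Saikkonen (2020). By Proposition A.1 of ZMA, (1) implies $\hat\rho<1$, and clearly $\rho\le\hat\rho$. For constant weights, exact second order conditions are known [Saikkonen (2007)].

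Deducing ergodicity from a stable skeleton is an idea of Chan and Tong (1985). Duffy, Mavroeidis and Wycherley (2026) use it to improve on the joint spectral radius for threshold models with a continuous skeleton. Theorem 4.1(a) adapts it to a discontinuous skeleton with random switching. Our main contributions are the converse statements and Theorem 4.3, which covers unstable skeletons.

Sharp results exist for threshold models of order one [Petruccelli and Woolford (1984)], for those with a cyclic structure [Boucher and Cline (2007)], and for those whose noise grows in proportion to the state [Cline and Pu (2004)]. Kunitomo (2001) shows how complicated the ergodic region becomes at order two with additive noise. We know of no earlier exact criterion at that order without structural assumptions on the skeleton.

Several ideas in the proofs come from dynamical systems. That an escape rate is a Lyapunov exponent minus an entropy goes back to Bowen and Ruelle (1975); see also Young (1990). Lemma A.2 is Misiurewicz's argument for the variational principle [Walters (1982, Ch. 9)]. Lemma A.3 finds one null set of parameters that serves all ergodic measures, in the spirit of Bárány, Simon and Śpiewak (2024). Lemma A.4 is a non-uniform relative of the typical periodicity of piecewise contractions [Nogueira, Pires and Rosales (2014), Gaivão and Pires (2024)].

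## 4 Probabilistic Properties

The first two parts of the next theorem need no genericity assumption.

**Theorem 4.1** *Let $m$ and $d$ be arbitrary.*

*(a) If $\rho<1$, the process is geometrically ergodic, and $\int e^{\alpha|y|}\pi(dy)<\infty$ for some $\alpha>0$.*

*(b) If $\rho>1$, there is no stationary law with all moments finite.*

*(c) For almost all $(\theta,a)$, $\rho\ne1$.*

**Remark 4.1** Part (a) contains Theorem 5.2 of ZMA and the condition $\hat\rho<1$. If $d=1$, and $a_1$ and $a_m$ are the unique smallest and largest slopes, then $\rho=\max\{\theta_1^+,\theta_m^+,(\theta_1^-\theta_m^-)^{1/2}\}$. In that case $\rho<1$ is the condition of their Theorem 5.1.

On a large class of models, $\rho>1$ rules out stationarity altogether.

**Theorem 4.2** *Let $d\ge2$, and fix $\theta$ with all $\theta_j(d)\neq0$. For almost all $a$, the process is transient if $\rho>\max(1,\sqrt\tau)$. Consequently, for almost all $(\theta,a)$ with $\tau\le1$, it is geometrically ergodic if $\rho<1$ and transient otherwise.*

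**Remark 4.2** For $d=2$ we have $\tau=\max_j|\theta_j(2)|$, so $\tau\le1$ holds in particular for every mixture of stable components. For any $d$ and any first lag coefficients, $\tau<1$ if the other coefficients are small enough. Indeed, when they vanish, all products of $d-1$ matrices have rank one.

When areas expand, an explosive orbit may repel the orbits near it, and the noise then pushes the process away. The next theorem settles this competition at order two.

**Theorem 4.3** *Let $d=2$. Suppose that $m\ge3$, or that $m=2$ and $\theta_1(2),\theta_2(2)<0$. For almost all such $(\theta,a)$ the following are equivalent.*

*(i) The process is geometrically ergodic.*

*(ii) There is a stationary law with a finite moment of some positive order.*

*(iii) $\Lambda(s)<0$ for some $s>0$.*

*When they hold, let $\kappa=\sup\{s>0:\Lambda(s)<0\}\in(0,\infty]$. Then $\mathbb E_\pi|X_t|^s$ is finite for $0<s<\kappa$ and infinite for $s>\kappa$.*

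## 5 Examples

Take $d=2$, $m=3$, and
$$a_1=0,\quad a_2=(-2,3),\quad a_3=(2,-5),\qquad \theta_2=(0,-\tfrac12),\quad\theta_3=(0,\tfrac12).$$
Then $C_1=\{x:3x(2)\le2x(1)\le5x(2)\}$, and substitution shows that $A_jC_j\cap C_1=\{0\}$ for $j=2,3$. So an orbit that has used component 2 or 3 never uses component 1 again. From then on its length halves every two steps.

**An explosive component without effect.** Let $\theta_1=(-M,0)$ with $M>1$. Orbits leave $C_1$ in one step, so $\rho=2^{-1/2}$ and Theorem 4.1(a) applies. The joint spectral radius is at least $M$.

**An explosive skeleton with an ergodic process.** Let $\theta_1=(5,-6)$. The eigenvalues of $A_1$ are 2 and 3, with eigenvectors $(2,1)\in C_1$ and $(3,1)\notin C_1$. Hence $\rho=2$. The directions that stay in $C_1$ for $k$ steps have measure of order $(2/3)^k$, and they grow by a factor of order $2^k$. Therefore
$$\Lambda(s)=\max\{s\log2-\log\tfrac32,\ -\tfrac s2\log2\},\qquad \kappa=\log_2\tfrac32\approx0.585 .$$
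This geometry persists for nearby parameters, where $\rho=\mu_1$ and $\kappa=\log(\mu_2/\mu_1)/\log\mu_1$ in terms of the eigenvalues $\mu_1<\mu_2$ of $A_1$. By Theorem 4.3, almost all nearby models are geometrically ergodic with $\mathbb E_\pi|X_t|=\infty$. In particular, $\sqrt\tau$ cannot be dropped from Theorem 4.2.

## 6 Concluding Remarks

The fastest orbit of the skeleton decides whether all moments exist. Geometric ergodicity depends also on how many directions follow a growing orbit, and this is what $\Lambda$ measures.

Up to null sets, geometric ergodicity for $d\ge2$ is left undecided only when $1<\rho\le\sqrt\tau$ and either $d\ge3$, or $d=m=2$ with some $\theta_j(2)>0$. The null sets include some natural submodels, such as constant weights or weights that depend on a single lag. For these we claim only Theorem 4.1(a) and (b).

## A Proofs of Theorems

The letters $c,C$ denote positive constants that may change from line to line. The function $\delta_j(y)=\max_ia_i^Ty-a_j^Ty$ is Lipschitz and positively homogeneous, and vanishes exactly on $C_j$. We have
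$$ce^{-\delta_j(y)}\le g_j(y)\le Ce^{-\delta_j(y)},\qquad |Y_n|\le C_0^n\Big(|Y_0|+\sum_{k<n}|\eta_k|\Big) \tag{2}$$
for some $C_0\ge1$. We use the following drift criterion.

**(D)** *Let $V\ge1$ be finite and measurable, with $V(y)\to\infty$ as $|y|\to\infty$. If $P^LV\le\beta V+C$ for some $L\ge1$ and $\beta<1$, then the chain is geometrically ergodic and $\int V\,d\pi<\infty$.*

This is Meyn and Tweedie (1993, Theorems 14.3.7 and 15.0.1) applied to $P^L$. It passes to $P$ because the invariant law of $P^L$ is unique and $P$ does not increase total variation distance.

### A.1 Proof of Theorem 4.1

We first show that the process can follow any orbit at a bounded cost per step.

**Lemma A.1** *Suppose $\pi$ exists. For every orbit with $|x_0|=1$ and length $n\ge d$,*
$$\pi(dy)\ge c^n\exp(-C|y-x_n|^2)\,dy,$$
*where $c$ and $C$ depend neither on $n$ nor on the orbit.*

*Proof.* We have $\delta_{j_k}(y_k)\le C|y_k-x_k|$. Keeping only component $j_k$ and using (2), we see that the density of the new observation, in a step from $y_k$ to $y_{k+1}$, is at least
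$$c\exp(-C|y_k-x_k|^2-C|y_{k+1}-x_{k+1}|^2).$$
Multiply these bounds. Integrate $y_0$ against $\pi$ over the unit ball, which has positive mass. For $1\le k\le n-d$, integrate $X_k$ over the values within 1 of the first coordinate of $x_k$. On this region $|y_k-x_k|\le C$ for $k\le n-d$, and $|y_k-x_k|\le C+|y_n-x_n|$ for the last $d$ indices. This bounds the law of $Y_n$, which is $\pi$. ∎

*Part (a).* Fix $L$ with $G_L<1/4$. There is $\varepsilon>0$ such that $|Y_L|\le|y|/2$ whenever $Y_0=y$ and
$$\delta_{I_k}(Y_k)\le\varepsilon|y|,\qquad|\eta_k|\le\varepsilon|y|\qquad(k<L).$$
Otherwise, dividing by $|y|$ and letting $\varepsilon\to0$ would produce an orbit with $|x_0|=1$ and $|x_L|\ge1/2$. By (2), the displayed conditions fail with probability at most $Ce^{-c|y|}$. For $V(y)=e^{\alpha|y|}$, the Cauchy–Schwarz inequality gives
$$P^LV(y)\le e^{\alpha|y|/2}+C\exp(\alpha C_0^L|y|-c|y|/2).$$
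For small $\alpha$ this is at most $V(y)/2+C$, and (D) applies.

*Part (b).* Since $G_n\ge\rho^n$, Lemma A.1 gives $\pi(|y|\ge\rho^n-1)\ge c^n$. The moment of order $s$ is therefore infinite once $c\rho^s>1$.

*Part (c).* For $t>0$, let $\Phi_t$ multiply $\theta_j(k)$ by $t^k$ and $a_j(k)$ by $t^{k-1}$. With $T=\mathrm{diag}(1,t^{-1},\dots,t^{1-d})$, this replaces $A_j$ by $tTA_jT^{-1}$ and $C_j$ by $TC_j$. Hence
$$\rho\mapsto t\rho,\qquad\Lambda(s)\mapsto\Lambda(s)+s\log t . \tag{3}$$
The images of the Borel set $\{\rho=1\}$ under the linear isomorphisms $\Phi_t$ are pairwise disjoint. There are uncountably many of them, so they are null. ∎

### A.2 Proof of Theorem 4.2

From now on $d\ge2$ and the $A_j$ are invertible. Let $f_w(u)=A_wu/|A_wu|$ and $f(u)=F(u)/|F(u)|$ on $S$.

An *ergodic orbit* is a stationary ergodic sequence $(u_k,j_k)_{k\in\mathbb Z}$ with $u_k\in S\cap C_{j_k}$ and $u_{k+1}=f_{j_k}(u_k)$. Write $A_{k,l}$ and $f_{k,l}$ for the maps of the word $j_k\dots j_{l-1}$. For any orbit with directions $u_k$, put
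$$J_{k,l}=\|\wedge^2A_{k,l}\|/|A_{k,l}u_k|^2,\qquad J_n=J_{0,n}.$$
An ergodic orbit has three characteristics: the entropy rate $h$ of $(j_k)$, the growth exponent $\lambda=\mathbb E\log|A_{j_0}u_0|$, and the angular exponent $\chi=\lim n^{-1}\log J_n$. The last limit is an almost sure constant by the subadditive ergodic theorem.

We often compare an orbit $x_k=|x_k|u_k$ with a path $y_{k+1}=A_{j_k}y_k+\eta_ke_1$. Write $y_k=|x_k|(p_ku_k+z_k)$ with $z_k\perp u_k$. Then
$$|p_{k+1}-p_k|\le C|z_k|+|\eta_k|/|x_{k+1}|,\qquad\text{and}\qquad |z_k|\le J_k|z_0|\ \text{ if all }\eta_i=0. \tag{4}$$
The first bound follows by projecting on $u_{k+1}$, and the second from $|z_k|=|y_k\wedge x_k|/|x_k|^2$.

**Lemma A.2** *Let $\Sigma\subset S$ be closed and $\psi(u,j)$ continuous. Let $Z(w)$ be the maximum of $\exp\sum_{k<n}\psi(u_k,j_k)$ over orbits with itinerary $w$ and directions $u_0,\dots,u_{n-1}\in\Sigma$, or zero if there are none. Let $b'<b$.*

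*(a) If $\sum_{|w|=n}Z(w)\ge e^{nb}$ for all $n$, some ergodic orbit in $\Sigma$ has $h+\mathbb E\psi>b'$.*

*(b) If $\max_{|w|=n}Z(w)\ge e^{nb}$ for all $n$, some ergodic orbit in $\Sigma$ has $\mathbb E\psi>b'$.*

*Proof.* For (a), draw $w$ with probability proportional to $Z(w)$, together with a maximizing orbit. The entropy $H_n$ of $w$ satisfies $H_n+\mathbb E\sum_k\psi\ge nb$. Move the time origin to a uniform point of $[0,n)$, extend the sequence arbitrarily, and take a weak limit along a subsequence. The limit is a stationary orbit in $\Sigma$, since the constraints are closed.

For fixed $L$, subadditivity and concavity show that $L$ consecutive letters of the shifted sequence have entropy at least $LH_n/n-o(1)$. So the limit has $h+\mathbb E\psi\ge b$. Both terms are averages over the ergodic components, which proves (a). For (b), use a maximizing word instead of a random one. ∎

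The next lemma is needed because the ergodic orbits themselves depend on the parameters. We use the Shannon–McMillan–Breiman (SMB) theorem: almost surely, the observed word on $[0,n)$ has probability $e^{-nh+o(n)}$, and that on $[-n,n)$ has probability $e^{-2nh+o(n)}$ [see Lindenstrauss (2001) for general windows].

**Lemma A.3** *Let $\nu$ be a probability measure on a parameter space. For words $w$ of length $2n$, let $B(w)$ be measurable sets with $\nu(B(w))\le Ce^{-2\gamma n}$, where $\gamma>0$. Then $\nu$-almost every $\vartheta$ has the following property. For every stationary ergodic sequence $(j_k)$ in $\{1,\dots,m\}$, almost surely $\vartheta\notin B(j_{-n}\dots j_{n-1})$ for all large $n$.*

*Proof.* Take an integer $L$, a nonempty set $\mathcal L$ of words of length $L$, and a rational $\alpha>0$. Let $\mathcal W_n$ consist of the words of length $2n$ which, after fewer than $L$ letters are deleted at each end, split into blocks of length $L$, a fraction at least $1-2\alpha$ of them in $\mathcal L$. There are countably many such sequences $(\mathcal W_n)$.

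By Markov's inequality and the Borel–Cantelli lemma, almost every $\vartheta$ is such that, for each of these sequences and all large $n$, at most $e^{-\gamma n}|\mathcal W_n|$ words $w\in\mathcal W_n$ have $\vartheta\in B(w)$.

Fix such a $\vartheta$, and then a process with entropy rate $h$. Choose $\alpha$ small, $L$ large, and a set $\mathcal L$ of probability greater than $1-\alpha$ with $|\mathcal L|\le e^{L(h+\alpha)}$. For large $n$,
$$|\mathcal W_n|\le Lm^{2L}2^{2n/L}m^{4\alpha n}e^{2n(h+\alpha)}\le e^{2nh+\gamma n/3}.$$
By the ergodic and SMB theorems, the observed word eventually lies in $\mathcal W_n$ and has probability at most $e^{-2nh+\gamma n/3}$. The words with these two properties and with $\vartheta\in B(w)$ have total probability at most $e^{-\gamma n/3}$. This is summable. ∎

In our applications the exceptional sets constructed in this proof are Borel in $(\theta,a)$, so Fubini's theorem applies to them.

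Call an asymptotically stable cycle of $f$ a *sink* if each of its points lies in only one cone.

**Lemma A.4** *For almost all $a$, every ergodic orbit with $\chi<0$ is carried by a sink. There are at most countably many such orbits.*

*Proof.* Let $\nu$ be the standard Gaussian law of $a$. For $|w|=2n$, let $e(w)$ be a leading unit left singular vector of the product over the last $n$ letters. For each rational $\varepsilon>0$, apply Lemma A.3 to
$$B(w)=\{a:|(a_i-a_j)^Te(w)|\le2e^{-\varepsilon n}\text{ for some }i\ne j\}.$$

Take an ergodic orbit with $\chi<-\varepsilon$, and let $w=j_{-n}\dots j_{n-1}$. The component of $u_n$ orthogonal to $e(w)$ is at most the second singular value of $A_{0,n}$ divided by $|A_{0,n}u_0|$. This is at most $J_n=o(e^{-\varepsilon n})$. Hence, almost surely,
$$|(a_i-a_j)^Tu_n|\ge e^{-\varepsilon n}\qquad\text{for all }i\neq j\text{ and all large }n.$$
By Poincaré recurrence, the left side vanishes for no $n$.

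Since also $\sum J_n<\infty$, (4) yields a small closed cap $N$ around $u_0$ such that each $f_{0,n}(N)$ meets only the cone $C_{j_n}$, and the diameters of these sets tend to zero. By recurrence, $f_{0,n}(N)\subset\operatorname{int}N$ for some $n$.

Thus $A_{0,n}$ maps the nonzero vectors of a closed pointed convex cone into its interior. By the Perron–Frobenius theorem for cones, it has a simple, strictly dominant positive eigenvalue, whose eigendirection lies in $N$ and attracts all of $N$. So $u_k$ converges to a sink. By stationarity and ergodicity, the orbit is carried by one such sink. It is determined by a word and a sign, which gives countability. ∎

**Regular steps.** Let $R$ be large. A step $y\mapsto A_jy+\eta e_1$ is *regular* if
$$|y|\ge R,\qquad\delta_j(y)\le|y|^{1/2},\qquad|\eta|\le|y|^{1/2}.$$
By (2), a step of the chain from $|y|\ge R$ is irregular with probability at most $C\exp(-c|y|^{1/2})$.

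A sink has arbitrarily small open neighborhoods $U$, inside its basin, with $f(\overline U)\subset U$. For large $R$, a regular step from a direction in $U$ uses the same component as $F$ and has relative error $O(R^{-1/2})$. Given $\varepsilon>0$, we can therefore choose $U$ so that, for all large $R$, a regular path whose direction starts in $U$ keeps its direction in $U$ and satisfies
$$C^{-1}e^{(\lambda-\varepsilon)n}\le|y_n|/|y_0|\le Ce^{(\lambda+\varepsilon)n}. \tag{5}$$
Here $\lambda$ is the growth exponent of the sink.

**End of the proof.** Let $\rho>\max(1,\sqrt\tau)$. Lemma A.2(b), with $\Sigma=S$ and $\psi=\log|A_ju|$, gives an ergodic orbit with $\lambda>0$ and $2\lambda>\log\tau$. Then $\chi\le\log\tau-2\lambda<0$, so the orbit is a sink.

Use (5) with $\varepsilon=\lambda/2$, and start from a large $y$ with direction in $U$. The probability that an irregular step ever occurs is at most $\sum_nC\exp(-ce^{\lambda n/4}|y|^{1/2})<1/2$. So from a nonempty open set the chain avoids the unit ball forever with probability at least $1/2$. An irreducible chain with this property is transient [Meyn and Tweedie (1993, Theorem 8.3.6)]. The last assertion of the theorem now follows from Theorem 4.1. ∎

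### A.3 Proof of Theorem 4.3

Now $d=2$. In this case $J_{k,l}=|f_{k,l}'(u_k)|$, and $\log J_{k,l}$ is a sum of values of the continuous function $\log|\det A_j|-2\log|A_ju|$, whose mean is $\chi$. Define
$$\Gamma(s)=\sup\{h-\chi^++s\lambda\},$$
the supremum being over all ergodic orbits. We shall show that $\Lambda=\Gamma$, and that the sign of $\Gamma(s)$ governs the moment of order $s$. The main difficulty is that orbits may pass exponentially close to discontinuities of $f$. Lemmas A.5 and A.6 deal with this.

**Generic parameters.** Let $W$ be the set of unit vectors that lie in two cones. Discarding a null set, assume that Lemma A.4 holds and that the differences $a_i-a_j$, $i<j$, are nonzero and pairwise non-parallel. Then $W$ is finite, and each of its points is orthogonal to exactly one difference. If $m\ge3$, then $W$ has no antipodal pair, since $\pm v\in W$ would make all the $a_i^Tv$ equal. Distances on $S$ are arc lengths. Since $\delta_i$ is piecewise linear,
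$$\delta_i(u)\ge c\operatorname{dist}(u,W)\qquad(u\in S\cap C_j,\ i\ne j). \tag{6}$$

For a matrix $M$ and index pairs $i<j$, $i'<j'$, consider the quadratic polynomial
$$q_M(a)=\det\big((a_{i'}-a_{j'})^\perp,\ M(a_i-a_j)^\perp\big).$$
If the pairs differ, $q_M\equiv0$ only for $M=0$. If they agree, $q_M\equiv0$ only for scalar $M$. By linearity in $M$, the Gaussian $L^2$ norm satisfies, respectively,
$$\|q_M\|_2\ge c\|M\|\qquad\text{or}\qquad\|q_M\|_2\ge c\operatorname{dist}(M,\mathbb RI). \tag{7}$$
For almost all $\theta$, no nonempty product $A_w$ is scalar. Indeed, being scalar is a polynomial condition, and it fails when all $A_j$ equal one matrix with distinct positive eigenvalues. We may thus assume that no $f_w$ with $w$ nonempty maps a point of $W$ into $W$. By continuity:

**(G)** *For each $L$ there is $r>0$ such that, along any sequence $v_{k+1}=f_{j_k}(v_k)$, visits within distance $r$ of $W$ are more than $L$ steps apart.*

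For an ergodic orbit put $D_k=-\log\operatorname{dist}(u_k,W)$. By (G) and recurrence, all $D_k$ are almost surely finite.

**Lemma A.5** *For almost all parameters in Theorem 4.3, every ergodic orbit almost surely has the following property, for each $\gamma>0$ and all large $n$. Suppose that $-n\le k<l\le n$ and $t=\min(D_k,D_l)\ge\gamma n$. Then $m\ge3$, the points $u_k,u_l$ are within $e^{-t}$ of the same $v\in W$, and $\|\beta A_{k,l}-I\|\le e^{-t/2}$ for some $\beta>0$.*

*Proof.* It suffices to treat rational $\gamma$. A nonzero quadratic polynomial $q$ in Gaussian variables satisfies $\mathbb P(|q|\le r\|q\|_2)\le Cr^{1/2}$ [Carbery and Wright (2001)]. Take a union over the index pairs and the $O(n^2)$ subwords, and apply Lemma A.3. Eventually all the matrices $M=A_{k,l}$ satisfy $|q_M(a)|>e^{-\gamma n/4}\|q_M\|_2$.

Let $v,v'\in W$ be nearest to $u_k,u_l$. Since $\det(u_l,Mu_k)=0$, we have $|\det(v',Mv)|\le2e^{-t}\|M\|$. For the corresponding index pairs, $\|q_M\|_2\le Ce^{-3t/4}\|M\|$. By (7) the pairs agree, so $v'=\pm v$, and
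$$\operatorname{dist}(M,\mathbb RI)\le Ce^{-3t/4}\|M\| . \tag{8}$$
If $m\ge3$, then $v'=v$. The nearby scalar is positive, because $Mu_k$ has direction $u_l$. This proves the claim for $m\ge3$.

For $m=2$ we exclude (8). Let $\nu$ be uniform on a compact box of values of $\theta$ with $\theta_j(2)<0$. Countably many boxes cover this region. By Lemma A.3 and a union over subwords, it is enough to prove that, uniformly in nonempty $w$,
$$\nu\{\operatorname{dist}(A_w,\mathbb RI)\le\varepsilon\|A_w\|\}\le C\varepsilon . \tag{9}$$
Add a variable $E$ to both $\theta_j(1)$, staying in the box. If $|w|=r$, then $A_we_1=(\phi_r,\phi_{r-1})^T$, where
$$\phi_{-1}=0,\quad\phi_0=1,\quad\phi_{i+1}=(E+\theta_{j_i}(1))\phi_i+\theta_{j_i}(2)\phi_{i-1}.$$
For small $\varepsilon$, the event in (9) forces $|\phi_r/\phi_{r-1}|\ge c/\varepsilon$, and hence $|\phi_{r-2}/\phi_{r-1}|\ge c/\varepsilon$. This is impossible for $r=1$.

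Let $r\ge2$. Since $\theta_j(2)<0$, the $\phi_i$ are monic orthogonal polynomials in $E$, with real interlacing zeros. So $\phi_{r-2}/\phi_{r-1}=\sum_ic_i/(E-E_i)$ with $c_i>0$ and $\sum c_i=1$. By Boole's identity [see Loomis (1946)], such a function exceeds $x$ in modulus on a set of length $2/x$. Fubini's theorem gives (9). ∎

**Lemma A.6** *Fix an ergodic orbit and $\varepsilon>0$. For arbitrarily large $n$, at least $e^{n(h-\varepsilon)}$ words of length $n$ are itineraries of orbits with $|x_0|=1$ and*
$$\big|\log|x_k|-k\lambda\big|\le\varepsilon n,\quad|\log J_k-k\chi|\le\varepsilon n\quad(k\le n),\qquad\operatorname{dist}\Big(\frac{x_k}{|x_k|},W\Big)\ge e^{-\varepsilon n}\quad(k<n). \tag{10}$$

*Proof.* We use the following consequence of the ergodic theorem. Almost surely, on intervals of length $N\to\infty$ containing 0, the sums defining the logarithms of growth and of $J$ differ from their means by $o(N)$, uniformly over subintervals.

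**Case (i): $h>0$.** We show that $\mathbb P(\max_{0\le k<n}D_k>\varepsilon n)\to0$. Then (10) holds with probability tending to one, and the SMB theorem supplies the number of words.

Let $e^b>1$ be a Lipschitz constant for all $f_j$, and put $\ell=\lfloor\varepsilon n/(4b)\rfloor$. Suppose $u_k$ is within $e^{-\varepsilon n}$ of $v\in W$. For the next $2\ell$ letters, the images of $v$ stay within $e^{-\varepsilon n/2}$ of the orbit. Each of these letters is therefore determined by $v$ and the preceding ones, unless the current image of $v$ is within $e^{-\varepsilon n/2}$ of $W$. By (G) that happens only $o(n)$ times.

Hence $j_k\dots j_{k+2\ell-1}$ belongs to a fixed set of $e^{o(n)}$ words. This window contains one of a bounded number of blocks $[i\ell,(i+1)\ell)$, and the word on that block also lies in a fixed set of size $e^{o(n)}$. Since $h>0$, the SMB theorem shows that this has probability tending to zero.

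**Case (ii): $h=0$.** One word suffices. Fix a typical realization. If there are arbitrarily long intervals $I\ni0$ with $\max_ID\le\varepsilon|I|$, we are done. So assume
$$\max_ID>\varepsilon|I|\quad\text{for all long intervals }I\ni0 . \tag{11}$$
We shall build the required orbit by repeating one word many times.

For $t>D_0$, let $k(t)<0<l(t)$ be the times nearest to 0 with $D\ge t$. They exist by (11). List the distinct pairs as $(k_i,l_i)$ in order of increasing $t$, and put
$$N_i=l_i-k_i,\qquad t_i=\min(D_{k_i},D_{l_i}).$$
Then $t_i$ increases strictly to infinity. Strictly between $k_i$ and $l_i$, the sequence $D$ takes the values $t_1,\dots,t_{i-1}$, and its maximum is $t_{i-1}$. By (11), $t_{i-1}\ge\varepsilon N_i/2$ for large $i$. So Lemma A.5 applies to $(k_i,l_i)$ with $n=N_i$. For $m=2$ this is a contradiction, so let $m\ge3$.

By (G), $N_i/i\to\infty$, and hence $t_i/i\to\infty$. Thus $t_i/i\ge t_{i-1}/(i-1)$ for infinitely many $i$. Along these,
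$$\Delta:=t_i-t_{i-1}\ge t_i/i\to\infty .$$
Take such an $i$ and write $k,l,N,t$ for $k_i,l_i,N_i,t_i$. By Lemma A.5, $u_k$ and $u_l$ are within $e^{-t}$ of one $v\in W$, and $f_{k,l}'=1+O(e^{-t/2})$ on all of $S$. In particular $\chi=0$, so $J_{k,r}=e^{o(N)}$ for $k\le r\le l$.

Let $\omega=e^{-t+\Delta/2}$. Then $e^{-t}=o(\omega)$, $\omega=o(e^{-t_{i-1}})$ and $\omega\le e^{-\varepsilon N/2}$. Let $\mathcal A$ be the arc of points on the same side of $v$ as $u_k$, at distance between $\omega/2$ and $2\omega$ from $v$. For $u\in\mathcal A$ and $k\le r\le l$, (4) gives
$$|A_{k,r}u|=(1+o(1))|A_{k,r}u_k|,\qquad\operatorname{dist}(f_{k,r}u,u_r)\le C\omega J_{k,r}.$$
For $k<r<l$ the last bound is $o(e^{-D_r})$. If $D_r<\varepsilon N/4$, this follows from $J_{k,r}=e^{o(N)}$. Otherwise Lemma A.5 gives $J_{k,r}\le2$, and we use $D_r\le t_{i-1}$. So the orbit of $u$ follows the word $j_k\dots j_{l-1}$, at distance at least $e^{-t}$ from $W$.

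The map $f_{k,l}$ moves $u_k$ by at most $2e^{-t}$. It therefore moves each point of $\mathcal A$ by at most
$$2e^{-t}+C\omega e^{-t/2}\le C\omega e^{-\Delta/2}.$$
Starting at distance $\omega$ from $v$, we can thus repeat the word $K=\lfloor e^{\Delta/4}\rfloor$ times, returning to $\mathcal A$ each time. The resulting orbit has length $n=KN$. Its errors in the first two parts of (10) are $K\cdot o(N)=o(n)$. Finally $t/n\le i\Delta/(KN)\le\Delta/K\to0$, which gives the third part. ∎

The theorem now follows in four steps.

**$1^0$. $\Lambda(s)\ge\Gamma(s)$ for $s\ge0$.** Take an orbit satisfying (10), and a unit vector $y_0$ within $e^{-n(\chi^++3\varepsilon)}$ of $x_0$. By (4), $|z_k|\le e^{-2\varepsilon n}$ and $p_k=1+o(1)$. So $y_0$ has the same itinerary under $F$, and $|F^n(y_0)|\ge|x_n|/2$. The arcs belonging to different words are disjoint. Hence
$$\Lambda(s)\ge h-\chi^++s\lambda-(4+s)\varepsilon .$$
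Let $\varepsilon\to0$. The case $s=0$ shows that $h\le\chi^+$ for every ergodic orbit.

**$2^0$. If $s>0$ and $\Gamma(s)>0$, no stationary law has a finite moment of order $s$.** Suppose $\pi$ exists. Choose an ergodic orbit with $h-\chi^++s\lambda>0$. Since $h\le\chi^+$, we have $\lambda>0$. Fix a small $\varepsilon$ and an orbit satisfying (10). Constants in this step do not depend on $\varepsilon$ or $n$.

Put $L_0=\lceil6\varepsilon n/\lambda\rceil$, so that $|x_k|\ge e^{5\varepsilon n}$ for $k\ge L_0$. If $\chi\le0$, let $L=L_0$. If $\chi>0$, let $L$ minimize $|x_k|J_ke^{-k\lambda/2}$ over $L_0\le k\le n$. In both cases (10) gives $L\le C\varepsilon n$.

Fix noises with $|\eta_k|\le\log n$ for $L\le k<n$, and run $y_{k+1}=A_{j_k}y_k+\eta_ke_1$ from time $L$. Orient the normals to the $u_k$ consistently with the matrices. Then $z_k$ is a scalar, and
$$z_{k+1}=\frac{J_{k+1}}{J_k}z_k+\zeta_k,\qquad|\zeta_k|\le\frac{\log n}{|x_{k+1}|},$$
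where $\zeta_k$ does not depend on $y_L$. Let $z^*=0$ if $\chi\le0$, and $z^*=-\sum_{i=L}^{n-1}\zeta_iJ_L/J_{i+1}$ if $\chi>0$. The choice of $L$ gives $|x_L||z^*|\le C\log n$. Solving the recursion,
$$z_k=\frac{J_k}{J_L}(z_L-z^*)+\begin{cases}\ \ \sum_{i=L}^{k-1}\zeta_iJ_k/J_{i+1},&\chi\le0,\\[2pt]-\sum_{i=k}^{n-1}\zeta_iJ_k/J_{i+1},&\chi>0.\end{cases}$$
The ratios inside the sums are at most $e^{2\varepsilon n}$, and $J_k/J_L\le e^{n(\chi^++2\varepsilon)}$. Let $y_L$ lie in the rectangle
$$|x_L||p_L-1|\le1,\qquad|x_L||z_L-z^*|\le e^{-n\chi^+}.$$
For large $n$ we get $|z_k|\le e^{-2\varepsilon n}$ and, by (4), $p_k=1+o(1)$. Thus $|y_n|\ge|x_n|/2$. By (6), $\delta_i(y_k)\ge ce^{4\varepsilon n}$ for $i\ne j_k$, so $\prod_{k=L}^{n-1}g_{j_k}(y_k)\ge1/2$.

The rectangle has area $4e^{-n\chi^+}$ and lies within $C\log n$ of $x_L$. By Lemma A.1, its $\pi$-measure is at least $e^{-n(\chi^++C\varepsilon)}$. Integrate $\prod g_{j_k}(y_k)$ first over $y_L$ and then over the Gaussian noises, which satisfy our bound with probability tending to one. This gives
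$$\mathbb P_\pi\big(I_k=j_k\text{ for }L\le k<n,\ |Y_n|\ge\tfrac12e^{n(\lambda-\varepsilon)}\big)\ge e^{-n(\chi^++C\varepsilon)} .$$
Among the words of Lemma A.6, a fraction at least $1/n$ share one value of $L$, and at most $m^L$ share any suffix $j_L\dots j_{n-1}$. Distinct suffixes give disjoint events. Therefore, for arbitrarily large $n$,
$$\int|y|^s\pi(dy)\ge e^{n(h-\chi^++s\lambda-C\varepsilon)} .$$
For small $\varepsilon$ the right side is unbounded.

**$3^0$. For $s>0$, $\Lambda(s)\le\Gamma(s)$. If $\Gamma(s)<0$, the chain is geometrically ergodic with a finite moment of order $s$.** Fix $\varepsilon>0$, and write $\Gamma=\Gamma(s)$.

Only finitely many ergodic orbits have $\chi\le-\varepsilon$. Otherwise, take a weak limit of distinct ones, all of which are sinks. By continuity, ergodic components with $\chi<0$ have positive weight in the limit. By the countability in Lemma A.4, some sink has positive weight. But an open neighborhood of that sink meets no other cycle, so it has limiting mass zero, a contradiction.

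Let $U$ be the union of the neighborhoods in (5) for these finitely many sinks, with tolerance $\varepsilon/s$. Each of these sinks has $s\lambda\le\Gamma$. Put
$$\psi(u,j)=(s+2)\log|A_ju|-\log|\det A_j| .$$
An ergodic orbit in $S\setminus U$ has $\chi>-\varepsilon$, and so $h+\mathbb E\psi=h-\chi+s\lambda\le\Gamma+\varepsilon$.

Let $G_R(w)$ be the supremum of $|y_n|/|y_0|$ over regular paths with itinerary $w$ such that $y_0,\dots,y_{n-1}$ have directions outside $U$. Set it to zero if there are none. The sums
$$Z_n=\sum_{|w|=n}G_R(w)^{s+2}/|\det A_w|$$
are submultiplicative. By Lemma A.2(a), the corresponding sum over exact orbits is less than $e^{L(\Gamma+2\varepsilon)}$ at some length $L$. As $R\to\infty$, normalized regular paths of length $L$ accumulate only at exact orbits. So for a large fixed $R$, $Z_L\le e^{L(\Gamma+2\varepsilon)}$, and hence $Z_n\le Ce^{n(\Gamma+2\varepsilon)}$ for all $n$.

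Next we bound densities. On the event that the first $k\ge2$ components form the word $w$, the law of $Y_k$ is dominated by that of the linear Gaussian recursion along $w$, because $g_j\le1$. That recursion has density at most $C$ after two steps, and hence at most $C/|\det A_w|$ after $k$ steps. Integrate over the disk of radius $G_R(w)|y|$ and sum over $w$. For $|y|\ge R$ we get
$$\mathbb E_y\big[|Y_k|^s;\ \text{first $k$ steps regular, directions outside $U$ before time }k\big]\le C|y|^{s+2}e^{k(\Gamma+2\varepsilon)} .$$
For $k\le1$ this bound is immediate.

Let $Q$ be the kernel $P$ restricted to regular steps, and let $H(y)=|y|^s$. Split each path at the first time its direction enters $U$, and use (5) from then on. For $|y|\ge R$,
$$Q^nH(y)\le C|y|^{s+2}e^{n(\Gamma+3\varepsilon)} . \tag{12}$$

The same argument applies to the skeleton started uniformly in the unit disk. Here $A_wy$ again has density at most $C/|\det A_w|$, and every finite nonzero orbit is a rescaled regular path. By homogeneity, $\Lambda(s)\le\Gamma+3\varepsilon$. Hence $\Lambda(s)\le\Gamma$.

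If $\Gamma<0$, take $\varepsilon$ with $\Gamma+4\varepsilon<0$, and set $V=1+\sum_{n\ge0}e^{\varepsilon n}Q^nH$. By (12),
$$1+|y|^s\le V(y)\le C(1+|y|)^{s+2},\qquad QV\le e^{-\varepsilon}V+1 .$$
The function $(P-Q)V$ is bounded. For $|y|<R$ this follows from the polynomial bound on $V$. For $|y|\ge R$ it follows from that bound, the Cauchy–Schwarz inequality and the probability of an irregular step. So $PV\le e^{-\varepsilon}V+C$, and (D) applies.

**$4^0$. Conclusion.** We have shown that $\Lambda=\Gamma$ on $(0,\infty)$. So (iii) implies (i), by $3^0$.

Assume (i). By (2), $\mathbb E_0|Y_n|\le C(2C_0)^n$. Hence $\pi(|y|>(4C_0)^n)\le C2^{-n}+Cr^n$, and (ii) follows.

Assume (ii). By $2^0$, $\inf_{s>0}\Lambda(s)/s\le0$. By (3) and the argument for Theorem 4.1(c), this infimum equals zero only on a null set of parameters. Off that set, (iii) holds.

Finally, $\Lambda$ is finite and convex by Hölder's inequality, and $\Lambda(0)=0$. Under (iii) it is therefore negative on $(0,\kappa)$ and positive on $(\kappa,\infty)$. Steps $2^0$ and $3^0$ give the assertion on moments. ∎
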